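\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ER}{Erd\H{o}s-R\'enyi }
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{titlepage}
\vspace*{20mm}
\begin{center}
{\LARGE\bf Line shapes in the eigenvalue distributions\vspace{5mm}\\ of graph Laplacians}
\vskip 25mm
{\bf ABSTRACT}\vspace{3mm}
\end{center}

The Laplacian eigenvalue histogram of a large \ER graph of mean degree $c$ has a bell-shaped center flanked by rows of narrow peaks, one for each atypical vertex degree $k$. We ask what an individual peak looks like. We answer this question when the number of vertices is sent to infinity first and $c$ second, for all degrees $k\ge1$ whose Poisson probability $P_k$ satisfies $cP_k\to0$.

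We prove that the weight of the peak is asymptotic to $P_k$, give formulas for its center and width, and find all weak limits of its rescaled shape. They form a one-parameter family that runs from a Lorentzian to a Gaussian. The intermediate shapes occur at $(k-c)^2=c\,[\ln c+2\ln\ln c+O(1)]$. They are Lorentzian smoothings of the curves, interpolating between the Wigner semicircle and a Gaussian, that Akara-pipattana and Evnin obtained for dense matrices with row constraints.

\vfill
\end{titlepage}

\section{Introduction}

The Laplacian $\bL=\mathbf D-\mathbf A$ of a graph carries the vertex degrees on its diagonal, and a vertex of unusual degree tends to produce an unusual eigenvalue. Since degrees are integers, such eigenvalues come in groups. In the histogram of a large random graph, the groups appear as regularly spaced peaks resembling the lines of an optical spectrum. This article is about the shapes of these lines.

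For an \ER graph with $N$ vertices and edge probability $c/N$, the eigenvalue distribution of $\bL$ converges as $N\to\infty$ to a probability measure $\nu_c$ \cite{KSV,BL}. At large $c$, its central part is described by Fyodorov's curve for zero-row-sum matrices \cite{Fyodorov}, the free convolution of a Gaussian with a semicircle \cite{BDJ}. When $c$ grows as a power of $N$, a local law is also known in the bulk \cite{HL}. Akara-pipattana and Evnin \cite{AE} studied the corrections to this curve in powers of $1/\sqrt c$. Along the way they introduced a family of dense ensembles in which each diagonal entry is $-\mu$ times the offdiagonal row sum. The eigenvalue densities of this family are $p_\mu\propto\operatorname{Re}F_\mu$, where
\beq\label{pmu}
F_\mu(z)-iz=\int_0^\infty dt\,e^{-F_\mu(z)t-\mu^2t^2/2}.
\eeq
They pass from the semicircle at $\mu=0$, through Fyodorov's curve at $\mu=1$, to a Gaussian shape as $\mu\to\infty$. In \cite{AE}, only the member $\mu=1$ is connected with $\bL$. We shall find that every $p_\mu$ with $0<\mu<\infty$ is present in the spectrum of $\bL$, inside individual lines.

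The closest earlier work on the lines is that of Biroli and Monasson \cite{BM}. They observed numerically that each line belongs to one degree $k$ and has a weight close to the Poisson probability of that degree. They located it near $k+k/(k-c)$ by placing one defect in a regular tree, and refined this estimate with their single defect approximation, in which each line is a Dirac peak. The tails were studied further in \cite{Fortin}, and numerical schemes for $\nu_c$ are given in \cite{Kuehn,Hammerstein}. The related rigorous results concern extreme eigenvalues: see \cite{DR,CLO} for Laplacians and \cite{ADK} for adjacency matrices. In \cite{ADK}, the eigenvalue attached to a vertex of large degree acquires Gaussian fluctuations from the degrees of its neighbors, and this is one of the three mechanisms that we shall meet. We are not aware of an earlier determination of the line shapes of $\nu_c$.

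To describe the mechanisms, we introduce for an integer $k\ge1$
\beq\label{params}
P_k=\frac{e^{-c}c^k}{k!},\qquad \Delta=|k-c|,\qquad s=cP_k,\qquad \tau=\frac{\sqrt{kc}}{\Delta^2},\qquad h=s+\tau .
\eeq
We shall assume $s\to0$. By Stirling's formula and the unimodality of $P_k$, this is the same as $\Delta^2/c-\ln c\to+\infty$. Heuristically, a neighbor of degree $J$ shifts the level of a degree $k$ vertex by about $1/(k-J)$. The ordinary neighbors, with $J$ close to $c$, then produce a Gaussian spread of width $\tau$. The rare neighbors with $J$ close to $k$ produce a Lorentzian spread of half-width $\pi s$, an effect familiar since Anderson's work \cite{Anderson}. Finally, for $k\sim c$ there are about $cs$ other vertices of degree exactly $k$ at distance two, each coupled to the given one with amplitude $1/\Delta$. These couplings act as a Wigner matrix whose semicircle has variance $s\tau$. The three widths $\tau$, $s$ and $\sqrt{s\tau}$ all become comparable at the same point.

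Accordingly, for $\beta\in[0,1]$ and $\alpha=1-\beta$, let $V$ be a real random variable with
\beq\label{Voigt}
\E\,e^{itV}=e^{-\alpha^2t^2/2-\pi\beta|t|}.
\eeq
Its law is the Voigt profile of spectroscopy. Let $\sigma_\beta$ be the free convolution of this law with a semicircle of variance $\alpha\beta$. In other words \cite{Pastur}, $\sigma_\beta$ is the unique probability measure whose Stieltjes transform $\cG(u)=\int\sigma_\beta(dy)/(y-u)$ satisfies
\beq\label{Pastur}
\cG(u)=\E\,\frac1{V-u-\alpha\beta\,\cG(u)},\qquad\Im u>0 .
\eeq
The center of the line and a window around it are given by
\beq\label{center}
\la_k=\frac k2\left(1+\sqrt{1-4a_0}\right),\qquad a_0=\sum_{j\ge1,\ j\ne k}\frac{P_{j-1}}{j-k},\qquad I_k=\left[\la_k-\tfrac35,\ \la_k+\tfrac35\right].
\eeq
We shall see that $a_0\to0$, that $\la_k-k\sim k/(k-c)$, and that $\la_{k+1}-\la_k\to1$, so that consecutive windows overlap. Recall also that $\nu_c$ is the average spectral measure of $\bL$ at the root of a Galton-Watson tree with Poisson($c$) offspring \cite{BL}.

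\begin{theorem}
Let $c\to\infty$, and let $k=k(c)\ge1$ be integers such that $s\to0$ and $s/h\to\beta\in[0,1]$. Then the following statements hold.
\begin{itemize}
\item[(a)] The weight of the line is $\nu_c(I_k)=(1+o(1))P_k$.
\item[(b)] If $\la$ is drawn from $\nu_c$ conditioned on $I_k$, the law of $(\la-\la_k)/h$ converges weakly to $\sigma_\beta$.
\item[(c)] Condition the root of the tree to have degree $k$. Its random spectral measure, rescaled by $\la\mapsto(\la-\la_k)/h$, converges in law, for the weak topology, to the random probability measure with Stieltjes transform $[V-u-\alpha\beta\,\cG(u)]^{-1}$.
\end{itemize}
\end{theorem}

The condition on $s/h$ always holds along a subsequence, so the theorem lists all possible limits with $s\to0$. No other restriction is placed on $k$: it may stay fixed, be proportional to $c$, or grow arbitrarily fast. The innermost of these lines, with $s\gg\tau$, are Lorentzians of half-width $\pi s$. The outer ones, with $s\ll\tau$, are Gaussians of standard deviation $\tau$. In between, $\tau/s\to\mu^2\in(0,\infty)$ when
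\beq\label{window}
\frac{(k-c)^2}c=\ln c+2\ln\ln c+\ln\frac{\mu^4}{2\pi}+o(1).
\eeq
Every $\mu$ occurs, on both sides of the spectrum, since the left-hand side changes by $o(1)$ from one such $k$ to the next. To identify the shape in this case, write (\ref{Pastur}) as
$$
\cG=i\int_0^\infty dt\,e^{it(u+i\pi\beta+\alpha\beta\cG)-\alpha^2t^2/2}.
$$
This is (\ref{pmu}) with $\mu^2=\alpha/\beta$, $z=-(u+i\pi\beta)/\sqrt{\alpha\beta}$ and $F_\mu=i(z-\sqrt{\alpha\beta}\,\cG)$. Hence, under (\ref{window}), the limiting density of $y=(\la-\la_k)/\sqrt{s\tau}$ is
\beq\label{shape}
\int dy'\,p_\mu(y')\,\frac{\mu}{\mu^2(y-y')^2+\pi^2}.
\eeq
As $p_\mu$ is not Gaussian, this is not a Voigt profile.

There are two difficulties in the proof. The resolvent has to be controlled at a distance of order $h$ from the real axis, where rare resonant vertices can change the mean self-energy by an amount of order one. Also, $P_k$ may be exponentially small or smaller, so that the contribution of the line to the averaged resolvent is swamped by that of the bulk. After setting up the recursion in section~\ref{secrec}, we deal with the first point in section~\ref{secshape}, which proves (c). The second is handled in section~\ref{secweight} by a counting argument, which gives (a) and (b).

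\section{The cavity recursion near a line}\label{secrec}

\subsection{Resolvents on trees}\label{sectree}

Let $J_v$ denote the degree of a vertex $v$ in the Galton-Watson tree, and $o$ the root. For a vertex set $S$, let $\bL_S$ be the principal submatrix of $\bL$ on $S$, whose diagonal entries are still $J_v$.

This operator is essentially self-adjoint on finitely supported vectors, by a standard argument \cite{Woj}. It is nonnegative, so it suffices to show that a square-summable solution of $(\bL_S+1)\psi=0$ vanishes. At a vertex where $|\psi|$ is maximal, the equation gives $(J_v+1)|\psi_v|\le J_v|\psi_v|$, and hence $\psi=0$.

For $\Im z>0$, the diagonal entries $G_v$ of $(\bL_S-z)^{-1}$ obey the usual Schur complement recursion
\beq\label{cavity}
G_v=\frac1{J_v-z-\sum_{w\sim v}g_{w\to v}},\qquad g_{w\to v}=\frac1{J_w-z-\sum_{x\sim w,\,x\ne v}g_{x\to w}}.
\eeq
Here $g_{w\to v}$ is the resolvent at $w$ of the branch that remains when $v$ is deleted, and $g_{w\to v}=0$ if $w\notin S$.

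We may start this recursion at a finite distance from $v$ with {\it arbitrary real values} of the $g$'s. The output is the resolvent of a finite symmetric matrix that agrees with $\bL_S$ except at the boundary. As the distance grows, these matrices converge to $\bL_S$ on every finitely supported vector. Convergence on a core implies strong resolvent convergence \cite[Theorem VIII.25]{RS}. Thus the outputs converge to the true resolvents, and the spectral measures at $v$ converge weakly.

Writing $\nu^{(j)}$ for the average spectral measure of $\bL$ at $o$ given $J_o=j$, we have
\beq\label{mix}
\nu_c=\sum_{j\ge0}P_j\,\nu^{(j)}.
\eeq

\subsection{Poisson sums}

From now on we work under the hypotheses of the theorem and put
\beq
\de=c/\Delta^2 .
\eeq
Since $s\to0$, we have $\de\to0$. Then $k/\Delta^2\le\de+1/\Delta\to0$, and so $h=o(\sqrt{s+\de})$. By passing to subsequences, it suffices to treat two regimes:
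$$
\text{{\it near}:}\quad\Delta\le c^{3/5},\qquad\qquad\text{{\it far}:}\quad\Delta>c^{3/5}.
$$
The symbol $\lesssim$ denotes an inequality valid for large $c$, up to a constant that depends at most on the fixed exponents $q$ and $M$ below. In the near regime, $k\sim c$, $\tau\sim\de$ and $h\gtrsim c^{-1/5}$. In the far regime, $c$, $k$ and $1/\tau$ are all at most $\Delta^2$.

A nonroot vertex has $n$ children, where $n$ is Poisson with mean $c$. We write
$$
J=n+1,\qquad d=|J-k|,\qquad\bar d=\max(d,1),\qquad\omega=e^{250n/c}.
$$
The weight $\omega$ will absorb the dependence of various conditional moments on $n$. It has bounded mean, and tilting by it turns $n$ into a Poisson variable of mean $c'=c+O(1)$. The event $d\le\Delta/2$ forces $|n-c'|\ge\Delta/3$, so Bernstein's inequality gives, for every fixed $M$,
\beq\label{tail}
\E[\omega;\,d\le\Delta/2]\lesssim e^{-\Delta^2/(20(c+\Delta))}\lesssim
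\begin{cases}\de^M&\text{(near)},\\ \Delta^{-M}&\text{(far)}.\end{cases}
\eeq
In particular, in the far regime $s$ is smaller than any power of $1/\Delta$, and $\beta=0$.

In the near regime, $P_{j+1}/P_j=c/(j+1)=1+O(\Delta/c)$ for $|j-c|\le2\Delta$. Since $c/\Delta=\de\Delta$, it follows that
\beq\label{local}
k\,\Prob(J=k+l)=s\left[1+O\big((|l|+1)\Delta/c\big)\right]\qquad\text{for }|l|\le c/\Delta .
\eeq

For fixed $q>1$ and any $D\ge1$, these estimates give, in both regimes,
\begin{align}
c\,\E[\omega\,\bar d^{-q};\,D\le\bar d\le\Delta/2]&\lesssim sD^{1-q}+o(c\Delta^{-q}),\label{sum1}\\
c\,\E[\omega\,\bar d^{-q};\,D\le\bar d\,]&\lesssim sD^{1-q}+c\Delta^{-q}.\label{sum2}
\end{align}
Indeed, in the far regime (\ref{sum1}) is immediate from (\ref{tail}). In the near regime, the range $d\le c/\Delta$ contributes $O(sD^{1-q})$ by (\ref{local}), and the remaining range contributes $O(c(\de\Delta)^{-q}\de^M)$ by (\ref{tail}). Adding the range $d>\Delta/2$ gives (\ref{sum2}). We also record that
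\beq\label{ksmall}
k(s+\de)/c=kP_k+k/\Delta^2\to0 .
\eeq

\subsection{The centered recursion}

Let $X=1/(J-k)$ for $J\ne k$, and $X=0$ for $J=k$. Then $a_0=\E X$, which tends to zero by (\ref{sum2}) with $q=2$. Define
\beq
b=\frac{\la_k}k,\qquad a=1-b,\qquad f=\frac Xb .
\eeq
The formula (\ref{center}) was chosen so that $ab=a_0$. Consequently,
\beq\label{fprop}
\E f=a,\qquad |f|\le2/\bar d,\qquad a^2\le\E f^2\lesssim(s+\de)/c .
\eeq
Replacing $k$ by $k+1$ changes $X$ by at most $2/\bar d^2$. By (\ref{sum2}) and (\ref{ksmall}), it therefore changes $b$ by $o(1/k)$, which proves $\la_{k+1}-\la_k\to1$.

Put $z=\la_k+\zeta$. For a nonroot vertex whose children supply the values $g_1,\dots,g_n$, the recursion (\ref{cavity}) becomes
\beq\label{centered}
\frac1g=b(J-k)-R,\qquad R=\zeta-a+\sum_{i=1}^n(g_i-a).
\eeq
Likewise,
\beq\label{centeredG}
\frac1{G_v}=b(J_v-k)-\zeta-\sum_{w\sim v}(g_{w\to v}-a).
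\eeq
We regard $f$ as the first approximation to $g$, and denote the error by $\chi=g-f$. For $J=k$ we have $\chi=g$, while for $J\ne k$,
\beq\label{error}
\chi=fRg=f^2R+f^2R^2g .
\eeq

\section{The shape of a line}\label{secshape}

In this section $S$ is the whole tree, and $\zeta=hu$ with $u$ fixed. For a root of degree $k$, (\ref{centeredG}) reads
\beq\label{root}
hG_o=\frac1{V_c-u-h^{-1}\sum_{i=1}^k\chi_i},\qquad V_c=-\frac1h\sum_{i=1}^k(f_i-a),
\eeq
where the pairs $(f_i,\chi_i)$ are independent copies of $(f,\chi)$. We examine the two sums in turn.

\subsection{Nearest neighbors and the Voigt profile}\label{secVoigt}

We first show that $V_c$ converges in law to $V$. Since $b\to1$ and $V$ is symmetric, we may consider $h^{-1}\sum_{i\le k}(X_i-\E X)$ instead.

Put $m=k-1-c$, so that $J-k=(n-c)-m$ and $|m|\sim\Delta$. Let $X^\circ=X\,\mathbf 1\{d\le c/\Delta\}$ in the near regime and $X^\circ=0$ in the far regime, and define $Z$ by
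\beq\label{Xdec}
X=-\frac1m-\frac{n-c}{m^2}+X^\circ+Z .
\eeq
For $d>\Delta/2$, one has exactly $Z=(n-c)^2/[m^2(J-k)]$. This range contributes $O(kc^2/\Delta^6)=O(\de\tau^2)$ to $k\,\E Z^2$. For $d\le\Delta/2$, one has $|Z|\lesssim\Delta/c$ in the near regime and $|Z|\lesssim1$ in the far regime, and by (\ref{tail}) this range contributes $o(\tau^2)$. Hence $k\,\E Z^2=o(\tau^2)$, and the centered sum of the $Z_i$ is negligible on the scale $h$.

For the linear term $Y=-(n-c)/(m^2h)$, the Poisson characteristic function gives, for fixed real $t$,
\beq\label{Gauss}
k\ln\E\,e^{itY}\to-\alpha^2t^2/2 .
\eeq
Here we used $kc/(m^4h^2)\to\alpha^2$ and $m^2h\gtrsim\sqrt{kc}\to\infty$. This settles the far regime, including the case of bounded $k$.

In the near regime, we write
\beq\label{charfun}
\begin{split}
\E\,e^{itY+itX^\circ/h}=\E\,e^{itY}+\frac{it}h\,\E X^\circ&+\E\Big[e^{itX^\circ/h}-1-\frac{itX^\circ}h\Big]\\
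&+\E\big[(e^{itY}-1)(e^{itX^\circ/h}-1)\big].
\end{split}
\eeq
By (\ref{local}), $k\,\E|X^\circ|/h\lesssim\ln c$. Where $X^\circ\ne0$, we have $|Y|\lesssim1/(h\Delta)\lesssim c^{-2/5}$. The last term of (\ref{charfun}) is therefore $o(1/k)$. Again by (\ref{local}), $k$ times the third term equals
$$
2s\sum_{1\le l\le c/\Delta}\Big(\cos\frac t{hl}-1\Big)+O\Big(\frac{s\Delta}c\sum_{1\le l\le c/\Delta}\frac{t^2}{h^2l}\Big).
$$
Since $hc/\Delta\gtrsim c^{1/5}$, the error tends to zero. The main term is a Riemann sum converging to $2\beta\int_0^\infty dy\,[\cos(t/y)-1]=-\pi\beta|t|$. Multiplying (\ref{charfun}) by $e^{-it\E X^\circ/h}$, we obtain
$$
\E\,e^{itY+it(X^\circ-\E X^\circ)/h}=1-\frac{\alpha^2t^2/2+\pi\beta|t|+o(1)}k .
$$
The $k$th power converges to (\ref{Voigt}), and so in both regimes
\beq\label{Vconv}
V_c\to V\quad\text{in law}.
\eeq
In the near regime, the same is true with $k-1$ summands. Averaging (\ref{Xdec}) also gives $a_0\sim-1/m$, and hence $\la_k-k=-ka\sim k/(k-c)$.

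\subsection{An a priori bound on resonances}

Put $\eta=\Im z=h\Im u$. We assume $\Im u\ge K$, where $K\ge2$ is an absolute constant fixed below. The bound $|g|\le1/\eta$ is too crude to close the recursion. What improves it is that a child with large $|g_i|$ also has large $\Im g_i$, and this damps its parent.

Call child $i$ {\it large} if $|\chi_i|>1$, and define
$$
\rho=|\zeta|+|a|+\Big|\sum_{i=1}^n(f_i-a)\Big|+\sum_{i=1}^n\min(|\chi_i|,1),\qquad\Lambda=\sum_{\rm large}|\chi_i|,\qquad Q=1+\sum_{\rm large}|g_i|^2 .
$$
Then $|R|\le\rho+\Lambda$. There are at most $\rho$ large children, and $|\chi_i|\le|g_i|+2$, so $\Lambda\le2\rho+\sqrt{\rho Q}$ by Cauchy-Schwarz. Any output of (\ref{cavity}) satisfies $\Im g_i\ge\eta|g_i|^2$, and hence $|g|\le1/(\eta+\sum_i\Im g_i)\le1/(\eta Q)$. Combining these facts,
\beq\label{damp}
|R^2g|\le18(\rho+\rho^2)/\eta .
\eeq
For $d\ge1$, this implies
\beq\label{three}
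|R^2g|\lesssim\min\Big(|R|,\frac{|R|^2}d\Big)+\frac\Lambda{\eta\,d^{2/3}}+\frac{e^\rho}{\eta\,d^8}.
\eeq
There are three cases to check.
\begin{itemize}
\item If $|R|\le d/4$, then $|g|\le4/d$, and the first term suffices.
\item If $d\le16$ or $\rho>d^{1/6}$, then (\ref{damp}) is bounded by a constant times the last term.
\item Otherwise $\rho\le d^{1/6}\le d/8$ and $\Lambda\ge d/8$. Then (\ref{damp}) is at most $36d^{1/3}/\eta\le288\Lambda/(\eta d^{2/3})$.
\end{itemize}

Now set
$$
A=c\,\E|\chi_i|,\qquad B=c\,\E\min(|\chi_i|,1)\le A,
$$
and suppose that $A\le1$. Given $n$, the children are independent. Using (\ref{fprop}), $|\chi_i|\le2/\eta$ and $|\zeta|\le\sqrt{s+\de}$, we get
\beq\label{moments}
\begin{gathered}
\E[\Lambda\,|\,n]\le\omega A,\qquad\E[\,|R|\;|\,n]\lesssim\omega\big(\sqrt{s+\de}+A\big),\qquad\E[\,|R|^2\,|\,n]\lesssim\omega/\eta,\\
\E[\rho^2\,|\,n]\lesssim\omega\,(s+\de+B),\qquad\E[e^\rho\,|\,n]\lesssim\omega .
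\end{gathered}
\eeq
The first four bounds are first and second moments of sums of independent variables. For the last one, let $\xi=\pm(f_i-a)+\min(|\chi_i|,1)$. Then $|\xi|\le4$, $\E\xi\le1/c$ and $\E\xi^2\le4/c$, so $\E e^\xi\le1+\E\xi+e^4\,\E\xi^2\le e^{250/c}$. One then multiplies over the children and sums over the two signs.

Let $A'$ be the value of $c\,\E|\chi|$ for the parent. We use $|\chi|\le1/\eta$ when $d=0$, and (\ref{error}) with (\ref{three}) otherwise. By (\ref{moments}) and (\ref{sum2}) with $D=1$,
$$
A'\lesssim(s+\de)\big(\sqrt{s+\de}+A\big)+\frac{s+c\Delta^{-8/3}}\eta\,A+\frac{s+c\Delta^{-10}}\eta .
$$
We have $s/\eta\le1/K$. Also $c/k\le2\Delta$, since either $k\ge c/2$ or $\Delta\ge c/2$. Hence $c/\eta\le c/\tau\lesssim\Delta^{5/2}$, which gives $c\Delta^{-8/3}/\eta\to0$ and $c\Delta^{-10}/\eta\lesssim\de^{3/2}$. We can therefore fix $K$ so that, for large $c$,
$$
A'\le\tfrac12A+A_*,\qquad A_*=C\big[s/\eta+(s+\de)^{3/2}\big]\le\tfrac12,
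$$
with an absolute constant $C$.

Start the recursion at a finite depth with the real values $g=f$. These have $\chi=0$. In particular they are not large, so the argument above applies to them, with $A=0$. By induction, $A\le2A_*$ at every level. Letting the depth grow, section~\ref{sectree} and bounded convergence give for the true resolvent
\beq\label{apriori}
A\le1,\qquad A\lesssim s/\eta+(s+\de)^{3/2}.
\eeq
In particular, (\ref{moments}) holds for the true resolvent.

\subsection{Second neighbors and the semicircle}

In the far regime, (\ref{apriori}) gives $A\lesssim\de^{3/2}$, so
$$
\frac1h\,\E\sum_{i=1}^k|\chi_i|\lesssim\frac{k\,\de^{3/2}}{c\,\tau}=\frac{\sqrt k}\Delta\to0 .
$$
Since $\beta=0$ there, we have shown in the far regime that
\beq\label{selfenergy}
\frac1h\sum_{i=1}^k\chi_i\to\alpha\beta\,\cG(u)\quad\text{in probability}.
\eeq

To prove (\ref{selfenergy}) in the near regime, choose $D=h^{-3/4}$, which is smaller than $c/\Delta$. By (\ref{local}),
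\beq\label{few}
c\,\Prob(d<D)\lesssim sD\le h^{1/4}.
\eeq
Given $n$, each term on the right of (\ref{three}) has mean $O(\omega\,\eta^{-1}d^{-2/3})$. So (\ref{error}) and (\ref{sum2}) yield
\beq\label{linear}
c\,\E\big[|\chi-f^2R|;\,d\ge D\big]\lesssim\frac{sD^{-5/3}+c\Delta^{-8/3}}\eta\lesssim h^{5/4}+\Delta^{-2/3}=o(h),
\eeq
where we used $\Delta^{-2/3}\le c^{-1/3}$ and $h\gtrsim c^{-1/5}$.

We next find the mean of $\chi$. Since $c\,\E[f^2|R|]\lesssim h$, the bounds (\ref{few}) and (\ref{linear}) show that $B\to0$. Feeding this into (\ref{damp}) and (\ref{moments}) gives
$$
c\,\E\big[|\chi|;\,d\ge1\big]\lesssim h+\frac{s+\de}\eta\sqrt{s+\de+B}\to0 .
$$
Only the vertices of degree exactly $k$ survive in the mean. As $c\,\Prob(J=k)\sim s$,
\beq\label{meanchi}
c\,\E\chi=\beta\,\cG_c+o(1),\qquad\cG_c\equiv h\,\E[g\,|\,J=k],\qquad|\cG_c|\le1/K .
\eeq

By (\ref{few}), with probability tending to one all $k$ neighbors of the root have $d_i\ge D$. By (\ref{linear}), we may then replace $\sum_i\chi_i$ with $\sum_if_i^2R_i\mathbf 1\{d_i\ge D\}$, at the cost of an error that is $o(h)$ in probability. The variance of this new sum is at most
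$$
k\,\E\big[f^4|R|^2;\,d\ge D\big]\lesssim\frac{sD^{-3}+c\Delta^{-4}}\eta\lesssim h^{9/4}+\Delta^{-2}=o(h^2).
$$
Since $\E[R\,|\,n]=\zeta-a+n\,\E\chi$, its mean is
$$
k\,\E\big[f^2n/c;\,d\ge D\big]\;c\,\E\chi+o(h).
$$
On $d>\Delta/2$, the variable $\Delta^2f^2n/c$ is bounded by the uniformly integrable $16n/c$, and it tends to $1$ in probability. The range $D\le d\le\Delta/2$ is covered by (\ref{sum1}). Hence $k\,\E[f^2n/c;\,d\ge D]=\de+o(h)=(\alpha+o(1))h$. Together with (\ref{meanchi}), this proves
\beq\label{almost}
\frac1h\sum_{i=1}^k\chi_i-\alpha\beta\,\cG_c\to0\quad\text{in probability},
\eeq
and the same holds with $k-1$ summands.

It remains to identify $\cG_c$. For $J=k$, (\ref{centered}) expresses $hg$ as the right-hand side of (\ref{root}), with $k-1$ summands and with $u$ replaced by $u-a/h$. By (\ref{fprop}), $a/h\to0$. By (\ref{Vconv}), (\ref{almost}) and bounded convergence, every limit point of $\cG_c$ solves (\ref{Pastur}) in the closed upper half-plane. There, the right-hand side of (\ref{Pastur}) has Lipschitz constant at most $\alpha\beta/K^2<1$, so the solution is unique. Thus $\cG_c\to\cG(u)$, and (\ref{selfenergy}) follows.

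The variable $V_c$ does not depend on $u$. So (\ref{root}), (\ref{Vconv}) and (\ref{selfenergy}) show that $hG_o(\la_k+hu)$ converges in law to $[V-u-\alpha\beta\cG(u)]^{-1}$, jointly for a countable dense set of $u$ with $\Im u\ge K$. The limit maps the upper half-plane to itself and behaves as $-1/u$ for $u\to i\infty$, so it is the Stieltjes transform of a probability measure. Convergence of Stieltjes transforms on such a set implies weak convergence, and Skorokhod's representation gives part (c) of the theorem. Averaging and using (\ref{Pastur}), we also find that
\beq\label{nuk}
\text{the image of $\nu^{(k)}$ under $\la\mapsto(\la-\la_k)/h$ converges weakly to $\sigma_\beta$.}
\eeq

\section{The weight of a line}\label{secweight}

We still have to show that the terms with $j\ne k$ in (\ref{mix}) put mass only $o(P_k)$ in $I_k$, even though most vertices belong to them. We shall construct a vertex set $\cB$ of density $(1+o(1))P_k$ whose removal leaves no spectrum near $\la_k$. The passage from such a set to a bound on the spectral measure uses von Neumann dimension, in the spirit of \cite{BSV}.

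\subsection{Opening a gap}

For any vertex $w$, let $d_w$, $\bar d_w$ and $f_w$ be the functions $d$, $\bar d$ and $f$ of its degree $J_w$. To each directed edge we attach a tolerance $\eps_{w\to v}$, defined by
\beq\label{tol}
\eps_{w\to v}=\min\Big\{\frac{300(1+r_{w\to v})}{\bar d_w^2},\,\frac{10}{\bar d_w}\Big\},\qquad
r_{w\to v}=\Big|\sum_{\substack{x\sim w\\x\ne v}}(f_x-a)\Big|+\sum_{\substack{x\sim w\\x\ne v}}\eps_{x\to w}.
\eeq
We take the solution obtained by monotone iteration from $\eps=0$. It makes no reference to the root, and $\eps_{w\to v}$ depends only on the branch at $w$ pointing away from $v$.

Let $r_w$ be defined like $r_{w\to v}$, with no neighbor omitted, and let $r_w^*$ be the largest of $r_w$ and all the $r_{w\to v}$. For every neighbor $v$ of $w$,
\beq\label{rstar}
r_w^*\le r_{w\to v}+16,\qquad r_w^*\le2r_w+\tfrac1{20}.
\eeq
Both bounds start from $r_w^*\le r_w+\max_{x\sim w}|f_x-a|$. The first then follows from $|f_x-a|\le3$ and $\eps\le10$. For the second, note that $|f_x|\le\eps_{x\to w}$ when $\bar d_x\le150$, and $|f_x|\le1/75$ otherwise. The set to be removed is
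\beq
\cB=\{w:\ d_w=0\ \text{ or }\ r_w^*>d_w/7\}.
\eeq

Let $S$ be the complement of $\cB$, and let $|\zeta|<2/3$ with $\Im\zeta>0$. Start the recursion (\ref{cavity}) for $\bL_S$ at a finite distance from a vertex of $S$, with $g=f$ on $S$ and $g=0$ on $\cB$. We claim that all along the recursion
\beq\label{invariant}
|g_{w\to v}-f_w|\le\eps_{w\to v}.
\eeq

If $w\in\cB$, the left-hand side is $|f_w|$, which vanishes for $d_w=0$. For $d_w\ge1$, (\ref{rstar}) gives $d_w<112(1+r_{w\to v})$, so $|f_w|\le2/d_w\le\eps_{w\to v}$.

If $w\in S$, the claim is trivial on the starting layer. Further in, the claim for the incoming edges gives $|R|\le2/3+|a|+r_{w\to v}$ in (\ref{centered}). As $r_{w\to v}\le d_w/7$ and $d_w\ge1$,
$$
|1/g_{w\to v}|\ge bd_w-\tfrac23-|a|-\tfrac17d_w\ge\tfrac16d_w .
$$
Hence $|g_{w\to v}-f_w|\le8/d_w$. By (\ref{error}), it is also at most $12(1+r_{w\to v})/d_w^2$. This proves (\ref{invariant}).

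The same estimate applied to (\ref{centeredG}) gives $|G_v|\le6$ at the central vertex, for all these $\zeta$. The spectral measure of the finite matrix at $v$, being purely atomic, therefore has no mass in the open interval $(\la_k-2/3,\la_k+2/3)$. This property passes to the weak limit, and it holds for every $v\in S$. Consequently,
\beq\label{gap}
\|(\bL_S-\la_k)\psi\|\ge\tfrac23\|\psi\|\qquad\text{for all $\psi$ in the domain of $\bL_S$.}
\eeq

\subsection{The density of removed vertices}

Let $\eps$ and $r$ be the quantities (\ref{tol}) on the edge from a nonroot vertex to its parent. We have $\E[r\,|\,n]\le(n\,\E f^2)^{1/2}+n\,\E\eps$, so (\ref{sum2}) gives $c\,\E\eps\lesssim(s+\de)(1+c\,\E\eps)$. Since $\eps$ is bounded and $s+\de\to0$,
\beq
\E\eps\lesssim(s+\de)/c .
\eeq

Degrees closer to $c$ are more common than $k$, but only at an exponential rate. Indeed, $P_j/P_{j-1}=c/j$ implies
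\beq\label{ratio}
P_j\le P_k\,(c/k)^{j-k}\le P_k\,e^{\theta|j-k|},\qquad\theta=|\ln(k/c)| .
\eeq
We beat this rate with an exponential moment. Fix $T\ge1$, and put $t=25(\theta+T)$ and $\xi_\pm=\pm(f-a)+\eps$. Then $|\xi_\pm|\le12/\bar d+|a|$, and both $\E\xi_\pm$ and $\E\xi_\pm^2$ are $O((s+\de)/c)$. It follows that
\beq\label{mgf}
\E\,e^{t\xi_\pm}\le1+t\,\E\xi_\pm+t^2\,\E\big[\xi_\pm^2e^{t|\xi_\pm|}\big]=1+o(1/k).
\eeq
In the near regime, this holds by (\ref{ksmall}), because $t$ is bounded. In the far regime, $t=O(\ln\Delta)$. There, $t|\xi_\pm|\le1$ when $d>\Delta/2$. When $d\le\Delta/2$, the factor $e^{t|\xi_\pm|}$ is at most a fixed power of $\Delta$, which is absorbed by (\ref{tail}). What remains is $kt^2(s+\de)/c=O(\Delta^{-1/3}\ln^2\Delta)$, which tends to zero.

Suppose that the root has degree $j\ne k$ and lies in $\cB$, and put $l=|j-k|$. The second bound in (\ref{rstar}) forces $r_o>l/25$. Now $r_o$ is the larger of two sums of $j\le k+l$ independent copies of $\xi_+$ or of $\xi_-$. By (\ref{mgf}) and Markov's inequality,
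$$
\Prob(o\in\cB\,|\,J_o=j)\le2e^{-(\theta+T)l+o(1)(1+l)},
$$
with $o(1)$ independent of $j$. Summing over $j$ with the help of (\ref{ratio}) gives $\limsup\Prob(o\in\cB)/P_k\le1+4/(e^T-1)$. Since $T$ is arbitrary,
\beq\label{density}
\Prob(o\in\cB)=(1+o(1))P_k .
\eeq

\subsection{Counting the states}

The Poisson Galton-Watson tree is unimodular. The bounded operators that are assigned to it measurably and equivariantly, without reference to the root, form a von Neumann algebra with the faithful normal trace $\operatorname{tr}\mathbf O=\E\,O_{oo}$ \cite[Section 5]{AL}. In such an algebra, two orthogonal projections whose ranges intersect trivially have traces adding up to at most $1$.

We apply this to the spectral projection of $\bL$ on $I_k$ and to the projection onto vectors vanishing on $\cB$. Their traces are $\nu_c(I_k)$ and $1-\Prob(o\in\cB)$. Let $\psi$ lie in both ranges. Then $(\bL_S-\la_k)\psi$, computed entry by entry, is the restriction of $(\bL-\la_k)\psi$ to $S$, and so has norm at most $\frac35\|\psi\|$. By essential self-adjointness, $\psi$ is in the domain of $\bL_S$, and (\ref{gap}) forces $\psi=0$. Therefore
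\beq
\nu_c(I_k)\le\Prob(o\in\cB)=(1+o(1))P_k .
\eeq

On the other hand, $\nu_c\ge P_k\nu^{(k)}$ by (\ref{mix}), and $\nu^{(k)}(I_k)\to1$ by (\ref{nuk}) and $h\to0$. This proves part (a), and shows that
\beq\label{others}
\sum_{j\ne k}P_j\,\nu^{(j)}(I_k)=o(P_k).
\eeq
Thus $\nu_c$ conditioned on $I_k$ differs from $\nu^{(k)}$ by $o(1)$ in total variation. Part (b) now follows from (\ref{nuk}), and the proof of the theorem is complete.\qed

\section{Outlook}

For $N\to\infty$ followed by $c\to\infty$, we have found the weight, position, width and limiting shape of every Laplacian line with $k\ge1$ and $cP_k\to0$. The weights confirm, in this limit, the observation of \cite{BM}. By (\ref{others}), the states in a line put all but a vanishing fraction of their total weight on the vertices of degree $k$.

Part (c) gives information that a histogram does not show. For $\beta=0$ or $\beta=1$, the limiting measure at a single vertex is a point mass at $V$, and the line is broad only because different vertices have different shifts. For $0<\beta<1$, the function $\cG$ extends to the real axis with positive imaginary part, so the limiting measure at a single vertex has a positive density across the whole line. It has the form of the local density of states of a Rosenzweig-Porter matrix with Voigt-distributed diagonal entries. Among the lines that we consider, sharing of states between vertices is thus visible on the scale of the line width exactly in the range (\ref{window}).

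All our limits are weak limits on the scale $h$. They do not decide whether the eigenvectors are localized, and they do not see finer structure inside a line. Some such structure should be present. The linear term of (\ref{Xdec}) takes values in a lattice of spacing about $\Delta^{-2}$, while the quadratic term blurs the sum by about $c\sqrt k/\Delta^3$. This suggests, though we have not proved it, that a Gaussian line splits into a second row of peaks once $k\gg c^2$. It would also be interesting to let $c$ grow with $N$, and to find how many vertices of degree $k$ a single graph must contain before the shape (\ref{shape}) appears in its spectrum.

\begin{thebibliography}{99}

\bibitem{KSV} O.~Khorunzhy, M.~Shcherbina and V.~Vengerovsky, {\it Eigenvalue distribution of large weighted random graphs}, J. Math. Phys. {\bf 45} (2004) 1648.

\bibitem{BL} C.~Bordenave and M.~Lelarge, {\it Resolvent of large random graphs}, Random Struct. Alg. {\bf 37} (2010) 332, arXiv:0801.0155.

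\bibitem{Fyodorov} Y.~V.~Fyodorov, {\it Spectral properties of random reactance networks and random matrix pencils}, J. Phys. A {\bf 32} (1999) 7429.

\bibitem{BDJ} W.~Bryc, A.~Dembo and T.~Jiang, {\it Spectral measure of large random Hankel, Markov and Toeplitz matrices}, Ann. Probab. {\bf 34} (2006) 1.

\bibitem{HL} J.~Huang and B.~Landon, {\it Spectral statistics of sparse \ER graph Laplacians}, arXiv:1510.06390.

\bibitem{AE} P.~Akara-pipattana and O.~Evnin, {\it Random matrices with row constraints and eigenvalue distributions of graph Laplacians}, arXiv:2212.06499.

\bibitem{BM} G.~Biroli and R.~Monasson, {\it A single defect approximation for localized states on random lattices}, J. Phys. A {\bf 32} (1999) L255, arXiv:cond-mat/9902032.

\bibitem{Fortin} J.-Y.~Fortin, {\it Asymptotic behavior of the density of states on a random lattice}, arXiv:cond-mat/0409212.

\bibitem{Kuehn} R.~K\"uhn, {\it Spectra of sparse random matrices}, J. Phys. A {\bf 41} (2008) 295002, arXiv:0803.2886.

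\bibitem{Hammerstein} P.~Akara-pipattana and O.~Evnin, {\it Hammerstein equations for sparse random matrices}, arXiv:2410.00355.

\bibitem{DR} R.~Ducatez and R.~Rivier, {\it Spectral gap and embedded trees for the Laplacian of the \ER graph}, arXiv:2309.17292.

\bibitem{CLO} A.~Campbell, K.~Luh and S.~O'Rourke, {\it Universality for the extreme eigenvalues of Laplacian random matrices}, arXiv:2610.09076.

\bibitem{ADK} J.~Alt, R.~Ducatez and A.~Knowles, {\it Poisson statistics and localization at the spectral edge of sparse \ER graphs}, Ann. Probab. {\bf 51} (2023) 277.

\bibitem{Anderson} P.~W.~Anderson, {\it Absence of diffusion in certain random lattices}, Phys. Rev. {\bf 109} (1958) 1492.

\bibitem{Pastur} L.~A.~Pastur, {\it On the spectrum of random matrices}, Theor. Math. Phys. {\bf 10} (1972) 67.

\bibitem{Woj} R.~K.~Wojciechowski, {\it Stochastic completeness of graphs}, PhD thesis, City University of New York, arXiv:0712.1570.

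\bibitem{RS} M.~Reed and B.~Simon, {\it Methods of modern mathematical physics I: Functional analysis} (Academic Press, 1980).

\bibitem{BSV} C.~Bordenave, A.~Sen and B.~Vir\'ag, {\it Mean quantum percolation}, J. Eur. Math. Soc. {\bf 19} (2017) 3679.

\bibitem{AL} D.~Aldous and R.~Lyons, {\it Processes on unimodular random networks}, Electron. J. Probab. {\bf 12} (2007) 1454.

\end{thebibliography}

\end{document}
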